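# Privacy as a Loss Function: Characterizing Fixed-Width Interval Estimation under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) restricts which confidence intervals can be released. We characterize the restriction for fixed-width intervals for a real parameter, at levels $1-\alpha\ge 0.95$, in every i.i.d. model and under every nontrivial $f$-DP guarantee. Nuisance parameters are arbitrary.

Let $c$ be the probability, given the data, that a randomized interval covers the parameter. Ordinary validity bounds the mean of $1-c$. We show that private validity amounts to bounding the mean of an explicit loss in $c$, with no privacy constraint, when each record is missing with probability one half. For $\varepsilon$-DP with $\varepsilon\le1$, the loss is the odds $(1-c)/c$. Allow any fixed relative increase in width. If the privacy loss is bounded away from zero, the two problems then need the same sample size, up to a constant factor and an additive $\log(1/\alpha)$. For small $\varepsilon$ the comparison loses a factor of order $1/\varepsilon$. A second characterization, by robust coverage, is tight at every privacy level.

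For dominated models with a bounded parameter, the pure-DP loss criterion is an explicit functional of the posterior histogram. The proofs use a reverse hypercontractive inequality for subsampling, and a step that turns privacy of single outputs into privacy of all events.

**keywords**: Bayesian, differential privacy, privacy-preserving interval estimation (PPIE), reverse hypercontractivity, robustness, sample complexity.

## 1 Introduction

### 1.1 Background

Differential privacy (Dwork et al., 2006) is a worst-case requirement on an algorithm. Coverage is an average over data drawn from a model. A privacy-preserving interval estimate (PPIE) must meet both requirements.

Zhou and Liu (2025) formalize PPIE and ask for a method that works for any model and any type of DP, and that depends little on prior bounds for the parameter. Their procedure, PRECISE, adds noise to a histogram of posterior draws. It rests on the idea that the output of an ordinary statistical analysis holds everything a private interval needs.

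We study when that idea is correct. Which property of a non-private analysis decides whether a private interval of a given width exists? Can that property be read from the posterior histogram?

### 1.2 Related work

Earlier general results fall into three groups.

The first group privatizes an existing procedure. Sample-and-aggregate (Nissim et al., 2007; Smith, 2011) applies to any estimator, but in general multiplies the sample size by a logarithm of the parameter range or of $1/\delta$. Linder et al. (2025) and Steinke and Steinke (2026) evaluate the estimator on overlapping subsets. To lose only a constant fraction of the data, the guarantee of Steinke and Steinke needs a failure probability that is at most a power of $\delta$. Resampling intervals (Chadha et al., 2024; Pandey et al., 2026) rely on limit theory.

The second group finds optimal sample sizes for particular problems. Examples are a normal mean (Karwa and Vadhan, 2018), two simple hypotheses (Canonne et al., 2019), and one-parameter exponential families (McMillan et al., 2022).

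The third group connects privacy with robustness (Dwork and Lei, 2009; Hopkins et al., 2023; Asi et al., 2023). The closest result is the equivalence of Asi et al. for bounded low-dimensional parameters under pure DP. It uses order $\varepsilon^{-1}\log n$ corruptions and inverse-polynomial failure probabilities, and it assumes that the error is at least inverse polynomial.

Three gaps remain. *First*, the general conversions are not tight in each model. *Second*, the general equivalence has logarithmic slack and concerns pure DP. *Third*, it replaces one worst-case requirement by another. We know of no earlier general characterization by an ordinary expected loss.

### 1.3 Our work and contributions

All results concern i.i.d. records, a real parameter, a prescribed width and $\alpha\le0.05$. Unless stated otherwise, the private interval may be wider by any fixed factor $1+\eta$, and constants depend on $\eta$.

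- We attach an explicit loss to each $f$-DP guarantee. When the privacy loss is bounded away from zero, the private sample size matches the non-private sample size for this loss, up to a constant factor and an additive $\log(1/\alpha)$ (Theorem 2(a)). Neither reduction uses the model.
- At every privacy level, private and robust interval estimation need the same sample size up to a constant factor (Theorem 2(b)).
- For pure DP with $\varepsilon\le 1$, in a dominated model with a bounded parameter, we express the loss criterion through the square roots of the posterior bin probabilities. This determines the private sample size up to a factor $O(1/\varepsilon)$, with a factor 4 in width (Theorem 8).
- We deduce that prior bounds enter only additively when the non-private rate is polynomial. When the privacy loss is bounded away from zero, protecting whole groups of records costs only a constant factor, provided there are at least logarithmically many groups (Section 4).

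We do not use the privacy analysis of PRECISE, which identifies the total variation distance between two histograms with their largest difference in a single bin.

## 2 Preliminaries

Records lie in a measurable space $\mathcal X$. We write $d(x,x')$ for the Hamming distance between datasets of equal size, and call them neighbors if $d(x,x')=1$.

**Definition 1 ($f$-DP; Dong et al., 2022).** Let $f:[0,1]\to[0,1]$ be convex, continuous and nonincreasing, with $f(u)\le 1-u$. Put $g=1-f$. A mechanism $\mathcal M$ is $f$-DP if, for all neighbors $x,x'$ and all events $E$,
$$\Pr(\mathcal M(x')\in E)\le g\big(\Pr(\mathcal M(x)\in E)\big).$$

Pure $\varepsilon$-DP, $(\varepsilon,\delta)$-DP and $\mu$-Gaussian DP ($\mu$-GDP) are special cases. Dong et al. show that one may assume $f=f^{-1}$, and we do so. This means
$$v\le g(u)\iff 1-u\le g(1-v).\tag{1}$$
We exclude the trivial guarantee $g(u)\equiv u$.

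Post-processing preserves $f$-DP. By concavity of $g$, so does mixing $f$-DP mechanisms, or running them independently on disjoint sets of records. For datasets at distance $k$, the defining inequality holds with the $k$-fold iterate $g^k$.

**Definition 2 (privacy distance).** For $c\in[0,1]$, let
$$\kappa(c)=\min\{k\ge0:g^k(c)\ge 1/2\},\qquad r=\kappa(1/4),$$
where the minimum of the empty set is $\infty$.

Thus at least $\kappa(c)$ records must change before an event of probability $c$ can reach probability $1/2$. The function $\kappa$ is nonincreasing, and $1\le r<\infty$.

**Lemma 1.**

(a) $\kappa(c/2)\le\kappa(c)+r$.

(b) If $a\in[0,1]$ is random and $\Pr(\kappa(a)\le j)\ge p>0$, then $\kappa(\mathbb Ea)\le j+r\lceil\log_2(1/p)\rceil$.

(c) $g^{k}(1/2)\ge1-\alpha$ for $k=r\lceil\log_2(1/\alpha)\rceil$.

The proof is in Appendix A.1.

We also use a standard bound. Among $K$ independent trials with failure probability at most $p\le1/2$, half or more fail with probability at most
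$$\{4p(1-p)\}^{K/2}.\tag{2}$$
For odd $K$, this bounds the non-coverage of the median of $K$ independent intervals of equal width.

## 3 Characterizing PPIE

Fix a family $\mathcal P$ of distributions on $\mathcal X$ and a map $\theta:\mathcal P\to\mathbb R$. An *interval procedure of width $h$* is a randomized map $I$ from datasets to closed intervals of length $h$. For a point or interval $J$, put
$$c(J\mid x)=\Pr(I(x)\text{ meets }J),\qquad \underline c(J\mid x)=\inf_{x'}g^{d(x,x')}\big(c(J\mid x')\big).$$
We call $c(\theta(P)\mid x)$ the *conditional coverage*, and $\underline c(\theta(P)\mid x)$ the *robust coverage*. High robust coverage means that coverage does not fall too quickly as records are rewritten.

A *half-sample of size $n$* is a draw from $P^n$ in which each record is independently replaced by a missing-value symbol $*$ with probability $1/2$.

**Definition 3 (privacy weight).** Let $A\ge1$. A measurable function $\omega:[0,1]\to[1,\infty]$ is an *$A$-weight for $f$* if, for all $c$,
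$$\frac{\kappa(c)}{Ar}-A\le\log\omega(c)\le\frac{A\kappa(c)}r+A.$$
The associated loss is $\psi(c)=(1-c)\,\omega(c)$.

The function $e^{\kappa/r}$ is always a $1$-weight. Table 1 gives simpler choices, each valid with a universal $A$. Its second column follows by iterating $g$ below the level $1/2$. Its last row uses $(-\Phi^{-1}(c))_+=\sqrt{2\log(1/c)}+O(1)$.

**Table 1. The loss attached to each type of DP.**

| Guarantee | $\kappa(c)$ | Order of $r$ | Loss $\psi(c)$ |
|---|---|---|---|
| $\varepsilon$-DP | $\lceil\varepsilon^{-1}\log\frac1{2c}\rceil_+$ | $\max(1,1/\varepsilon)$ | $(1-c)\,c^{-1/\max(1,\varepsilon)}$ |
| $(\varepsilon,\delta)$-DP, $0<\delta\le\varepsilon\le1$ | $\lceil\varepsilon^{-1}\log\frac{1/2+\delta'}{c+\delta'}\rceil_+$, where $\delta'=\frac{\delta}{e^\varepsilon-1}$ | $1/\varepsilon$ | $(1-c)/\max(c,\delta/\varepsilon)$ |
| $\mu$-GDP | $\lceil-\Phi^{-1}(c)/\mu\rceil_+$ | $\max(1,1/\mu)$ | $(1-c)\exp\frac{\sqrt{\log(1/c)}}{\max(1,\mu)}$ |

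**Definition 4 (three sample sizes).** Each quantity below is the least $n\ge1$ for which some procedure of width $h$ has the stated property for every $P\in\mathcal P$. It is infinite if there is no such $n$.

- $N_{\rm priv}(h,\alpha)$: the procedure is $f$-DP, and $\mathbb E\,c(\theta(P)\mid X)\ge1-\alpha$ for $X\sim P^n$.
- $N_{\rm loss}(h,\alpha)$: the *risk* $\mathbb E\,\psi(c(\theta(P)\mid Y))$ is at most $\alpha$, for a half-sample $Y$ of size $n$.
- $N_{\rm rob}(h,\alpha)$: $\mathbb E\,\underline c(\theta(P)\mid X)\ge1-\alpha$ for $X\sim P^n$.

The last two place no privacy constraint on the procedure. In the third we require the functions $\underline c(J\mid\cdot)$ to be measurable. This is automatic if $\mathcal X$ is countable or the procedure is $f$-DP.

### 3.1 The main theorem

**Theorem 2 (characterization of PPIE).** For every $\eta\in(0,1]$ and $A\ge1$ there is a constant $C=C(\eta,A)$ with the following property. Let $(\mathcal P,\theta)$ be any model, $f$ any nontrivial guarantee and $\omega$ any $A$-weight for $f$. For all $h>0$ and $0<\alpha\le1/20$:

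(a) *Privacy and loss.*
$$N_{\rm loss}(h,\alpha)\le C\{N_{\rm priv}(h,\alpha)+\log(1/\alpha)\},$$
$$N_{\rm priv}((1+\eta)h,\alpha)\le C\,r\,N_{\rm loss}(h,\alpha).$$

(b) *Privacy and robustness.*
$$N_{\rm rob}(h,\alpha)\le N_{\rm priv}(h,\alpha),\qquad N_{\rm priv}((1+\eta)h,\alpha)\le C\,N_{\rm rob}(h,\alpha).$$

The proof is assembled in Appendix A.5. The theorem also covers selection among countably many composite hypotheses: take $\theta$ integer-valued and $h=1/4$.

When $r$ is bounded, part (a) removes neighboring datasets from the problem altogether. The types of DP then differ only in how heavily they penalize a procedure for being confidently wrong. Pure DP charges a power of $1/c$, approximate DP caps that charge, and GDP charges less than any power.

The missing records are needed. If $\mathcal P$ consists of point masses at $R$ well-separated values, one complete record gives $c=1$. A private procedure still needs $\kappa(1/R)$ records, because on any fixed dataset it covers one of these values with probability at most $1/R$.

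The factor $r$ cannot be dropped from (a). For pure DP with $\varepsilon\le1$, the loss in Table 1 does not depend on $\varepsilon$. At fixed $\alpha$, privately separating Bernoulli$(1/2\pm\Delta)$ takes order $\Delta^{-2}+(\varepsilon\Delta)^{-1}$ records. Separating Bernoulli$(0)$ from Bernoulli$(\Delta)$ takes order $(\varepsilon\Delta)^{-1}$ (Canonne et al., 2019). For small $\Delta$, these examples attain the two ends of (a).

### 3.2 From a private interval to a small loss

Valid coverage does not by itself control the mean of $1/c$. Subsampling supplies this control for private procedures, through the following inequality.

**Theorem 3 (reverse hypercontractivity for subsampling).** Let $Y$ have $N$ independent coordinates in $\mathcal X\cup\{*\}$. Form $Y'$ by keeping each coordinate independently with probability $\rho$ and replacing it by $*$ otherwise. Let $\phi>0$ be measurable, and suppose that replacing any one coordinate by $*$ changes $\phi$ by a factor in $[1/2,2]$. Put $T\phi(y)=\mathbb E[\phi(Y')\mid Y=y]$. If $s>0$ and $\rho\le1/(6s+6)$, then
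$$\mathbb E\,[T\phi(Y)]^{-s}\le\Big(\mathbb E\sqrt{\phi(Y')}\Big)^{-2s}.$$

The proof, in Appendix A.2, follows the tensorization method of Borell (1982) and Mossel et al. (2013). Their noise resamples coordinates, whereas ours only deletes them. The ratio condition compensates for this, and privacy provides the ratio condition.

**Proposition 4.** Let $\alpha\le1/20$. An $f$-DP procedure on $n$ records with coverage at least $1-\alpha$ can be converted into a procedure of the same width with risk at most $\alpha/4$. The new procedure uses a half-sample of size at most $C(A)\{n+\log(1/\alpha)\}$.

The proof is in Appendix A.3. It applies Theorem 3 to $2^{-\kappa(c)/r}$.

### 3.3 From a small loss to a private interval

Put $\ell=\lceil1/\eta\rceil$ and $w=h/\ell$. For $z\in\mathbb Z$, let $\Lambda_z=[zw,(z+1)w)$. A *class* is a set of bins whose indices have the same residue modulo $\ell+1$. A closed interval of length $h$ meets exactly $\ell+1$ consecutive bins, one from each class.

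Let $Z$ index the bin containing $\theta(P)$. Call $z$ *far* if $|z-Z|>\ell$.

**Definition 5 (score).** A *score* on $n$ records is a measurable function $b(z\mid x)\in[0,1]$ such that:

- (S1) $b(z\mid x')\le g(b(z\mid x))$ for all $z$ and all neighbors $x,x'$;
- (S2) for every $x$, the sum of $b(z\mid x)$ over each class is at most 1.

The score has *error $\tau$* if two further conditions hold for every $P$. First, $\mathbb E\,b(Z\mid X)\ge1-\tau$. Second, in each class the sum of $\mathbb E\,b(z\mid X)$ over far bins is at most $\tau$.

Condition (S1) protects one bin at a time. Sampling from $b$ need not be private: under approximate DP, for example, each bin may contribute its own $\delta$. Requiring two independent draws to agree removes this problem. The step resembles the link between replicability and privacy (Bun et al., 2023), but it preserves $f$ exactly.

**Lemma 5 (agreement step).** Fix a score and a class. Given two disjoint blocks of records $x$ and $y$, return each bin $z$ of the class with probability $b(z\mid x)b(z\mid y)$, and return $\bot$ otherwise. This mechanism is $f$-DP.

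**Algorithm 1: releasing an interval from a score.**

*Input:* a score on $n$ records, an odd integer $K$, and $2(\ell+1)Kn$ records.

1. For each class, run the agreement step $K$ times, each time on a fresh pair of blocks.
2. Accept a bin if more than half of the runs for its class return it.
3. Let $z_-$ and $z_+$ be the smallest and largest accepted indices, or $0$ if no bin is accepted.
4. Release the interval of length $(1+\eta)h$ centered at $(z_-+z_++1)w/2$.

**Proposition 6.** Algorithm 1 is $f$-DP. Suppose that $\alpha\le1/20$ and the score has error $1.2\sqrt\alpha$. Then some $K=O(\log(\ell+1))$ gives coverage at least $1-\alpha$.

It remains to build a score from a non-private procedure. The construction uses an envelope over deletions, in the spirit of Asi and Duchi (2020) and Linder et al. (2025). Bounding an adversary by the chance that a random subsample avoids its edits is familiar from randomized ablation (Levine and Feizi, 2020).

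**Algorithm 2: a score from a non-private procedure.**

*Input:* a procedure $I$ of width $h$ for half-samples of size $n$, and a dataset $x$ of $nm$ records, where $m=\lceil26A^2r\rceil$.

1. Put $\gamma=2^{-1/m}$ and $t=(m/8)\log_2(1/\alpha)$. Split the records into $n$ batches of size $m$.
2. Let $S$ contain each record index independently with probability $1-\gamma$. From each batch take its first record in $S$, or $*$ if there is none. Let $I_S$ be the output of $I$ on these $n$ entries.
3. For each set $D$ of indices, define the following probabilities over $S$ and the randomness of $I$:
$$u_D(z)=\Pr(S\cap D=\emptyset,\ I_S\text{ meets }\Lambda_z),$$
$$v_D(z)=\Pr(S\cap D=\emptyset,\ I_S\text{ misses }\Lambda_z).$$
4. Let $\chi_D(z)=1$ if some $D'\supseteq D$ has $|D'|\le t$ and $v_{D'}(z)\le\sqrt\alpha$. Otherwise let $\chi_D(z)=0$.
5. Put $q_D(z)=(1-\alpha)\chi_D(z)+\alpha u_D(z)$, and set
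$$b(z\mid x)=\min_D g^{|D|}(q_D(z)).$$

**Proposition 7.** Let $\alpha\le1/20$. For every $I$, Algorithm 2 defines a score. If $I$ has risk at most $\alpha$ for every $P$, the score has error $1.2\sqrt\alpha$.

The three results are proved in Appendix A.4. Privacy holds for every $I$ and every dataset, so it does not depend on the model being correct.

### 3.4 The posterior histogram

For pure DP, the criterion has an explicit Bayesian form. Take a countably supported prior $\pi$ on $\mathcal P$ and a half-sample of size $n$. Let $\Pi_z$ be the posterior probability that $\theta\in[zh,(z+1)h)$. Define
$$\Gamma_n(h)=\sup_\pi\ \mathbb E\sum_{|z-z'|\ge2}\sqrt{\Pi_z\Pi_{z'}},$$
where the sum is over ordered pairs and the expectation is under the prior predictive law. Let $N_{\rm post}(h,\alpha)$ be the least $n\ge1$ with $\Gamma_n(h)\le\alpha/2$.

**Theorem 8 (posterior characterization).** Suppose that $\mathcal P$ is dominated by a $\sigma$-finite measure and that $\theta$ is bounded. There is a universal constant $C$ such that, under $\varepsilon$-DP with $\varepsilon\le1$, and for $\alpha\le1/20$,
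$$N_{\rm post}(h,\alpha)\le C\,N_{\rm priv}(h,\alpha),\qquad N_{\rm priv}(4h,\alpha)\le\frac C\varepsilon\,N_{\rm post}(h,\alpha).$$
The second bound is achieved by applying Algorithms 1 and 2 to the following rule, under one suitably chosen prior. Draw a bin with probability proportional to $\sqrt{\Pi_z}$, and report it together with its two neighbors.

The proof is in Appendix A.6. The prior is nearly least favorable, and coverage holds at every $P$. The same square roots govern the expected number of guesses needed to identify a random variable (Arıkan, 1996).

## 4 Applications

Throughout this section $\alpha\le1/20$, and $C$ depends only on $\eta$. The proofs are in Appendix A.7.

### 4.1 The effect of global bounds

Let $N_0(u)\ge1$ be the least sample size for a non-private 95% interval of width $u$.

**Corollary 9.** If $\theta$ lies in a known interval of length $2^Jh$, with $J\ge1$ an integer, then
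$$N_{\rm priv}((1+\eta)h,\alpha)\le C\max_{0\le j<J}\big\{\kappa(4^{-j-1})+r\log(1/\alpha)\big\}N_0(2^jh).$$

Suppose the non-private rate is polynomial, so that $N_0(2^jh)\le n_0+2^{-aj}n_1$ for some $a>0$. Since $\kappa(4^{-j-1})\le(2j+1)r$, the bound is of order
$$r(n_0+n_1)\log(1/\alpha)+n_0\,\kappa(4^{-J}),$$
with a constant depending on $a$ and $\eta$. The global bound does not multiply $n_1$, under any type of DP.

### 4.2 Protecting groups of records

**Corollary 10.** Suppose that $\theta$ lies in a known interval of length $Rh$, with $R$ a positive integer. The value $R=\infty$ is allowed if $\kappa(0)<\infty$. Put
$$G=\kappa(1/R)+r\log(1/\alpha).$$
If $N_{\rm priv}(h,\alpha)$ is finite, some procedure of width $(1+\eta)h$ and coverage at least $1-\alpha$ has the following properties:

- it uses at most $C\{rN_{\rm priv}(h,\alpha)+G\}$ i.i.d. records, split into at most $CG$ groups of equal size;
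- it is $f$-DP with respect to replacing an entire group.

Under $1$-DP, for example, $O(\log(R/\alpha))$ users suffice, however many records the problem requires. Beyond that minimum, they need only a constant multiple of the records that record-level privacy needs.

Ghazi et al. (2021) show that few users suffice for learning when each has enough data. For arbitrary tasks under approximate DP, Ghazi et al. (2023) reduce the number of users by about the square root of the group size. For intervals with bounded $r$, Corollary 10 gives a reduction linear in the group size.

### 4.3 Strengthening the guarantee

**Corollary 11.** Suppose a procedure on $n$ records has width $h$ and coverage at least $1-\alpha$. With $C\{n+\log(1/\alpha)\}$ records and width $(1+\eta)h$, one can keep this coverage and improve

- $2\varepsilon$-DP to $\varepsilon$-DP, for any $\varepsilon\ge1$; or
- $(1,\delta)$-DP to $(1,\delta^2)$-DP, for any $0<\delta\le1$.

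At the same cost, the usual amplification by subsampling only subtracts a constant from a large $\varepsilon$, and only divides $\delta$ by a constant.

## 5 Discussion

When the privacy loss is bounded away from zero, fixed-width private interval estimation is equivalent to an ordinary decision problem with the loss in Table 1. Upper and lower bounds can therefore both be proved without reference to neighboring datasets. Under the conditions of Theorem 8, the posterior histogram does hold the relevant information, as Zhou and Liu (2025) proposed. The quantity that matters is the sum $\Gamma_n$.

The results are about sample size. The constants are not optimized, Algorithm 2 takes time exponential in its number of records or groups, and we report no experiments. For small privacy loss, the tight characterization is the robust one, which still involves an adversary. We do not treat widths that adapt to the data or parameters of growing dimension.

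## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) The function $g^r$ is concave, nonnegative and nondecreasing, and $g^r(1/4)\ge1/2$. Hence $g^r(c/2)\ge\min(c,1/2)$, which gives the claim.

(b) By continuity of $g$, the set $\{c:\kappa(c)\le j\}$ is a closed interval $[c_j,1]$. So $\mathbb Ea\ge pc_j$. Now apply (a) $\lceil\log_2(1/p)\rceil$ times.

(c) Put $u_i=g^i(\alpha)$. By (a), $u_k\ge1/2$. By (1), $1-u_i\le g(1-u_{i+1})$ for every $i$. Therefore $1-\alpha\le g^k(1-u_k)\le g^k(1/2)$. ∎

### A.2 Proof of Theorem 3

The ratio condition bounds $\phi$ above and below by positive constants, so all expectations are finite.

**One coordinate.** Scale so that $\phi(*)=1$. Write $\phi(Y)=1+\xi$, where $-1/2\le\xi\le1$, and put $m_1=\mathbb E\xi$ and $m_2=\mathbb E\xi^2$. We have
$$1+\frac\xi2-\sqrt{1+\xi}=\frac{\xi^2}{2(1+\sqrt{1+\xi})^2}\ge\frac{\xi^2}{12}.$$
It follows that
$$\Big(\mathbb E\sqrt{\phi(Y')}\Big)^2\le\Big(1+\frac{\rho m_1}2-\frac{\rho m_2}{12}\Big)^2\le\exp\Big(\rho m_1-\frac{\rho m_2}6\Big).\tag{3}$$

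Next, $T\phi(Y)=1+\rho\xi$. Bernoulli's inequality gives $(1-\rho/2)^{-s-2}\le6/5$. Taylor's theorem then gives
$$(1+\rho\xi)^{-s}\le1-s\rho\xi+s(s+1)\rho^2\xi^2.$$
Since $(s+1)\rho\le1/6$,
$$\mathbb E[T\phi(Y)]^{-s}\le\exp\Big\{-s\Big(\rho m_1-\frac{\rho m_2}6\Big)\Big\}.$$
Together with (3), this proves the case $N=1$.

**Induction.** Let $T'$ be the operator acting on the first $N-1$ coordinates. Put
$$\tilde\phi(y)=\Big(\mathbb E\sqrt{\phi(y,Y_N')}\Big)^2.$$
Both $\tilde\phi$ and each function $T'\phi(y,\cdot)$ inherit the ratio condition. For fixed $y$,
$$\mathbb E[T\phi(y,Y_N)]^{-s}\le\Big(\mathbb E\sqrt{T'\phi(y,Y_N')}\Big)^{-2s}\le[T'\tilde\phi(y)]^{-s}.$$
The first step is the case $N=1$. The second is the reverse Minkowski inequality, which says that $U\mapsto(\mathbb E\sqrt U)^2$ is concave on positive random variables.

Average over $y$ and apply the induction hypothesis to $\tilde\phi$. Since $\mathbb E\sqrt{\tilde\phi(Y'_1,\dots,Y'_{N-1})}=\mathbb E\sqrt{\phi(Y')}$, the theorem follows. ∎

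### A.3 Proof of Proposition 4

**Construction.** Let $K_0$ be an odd integer depending only on $A$, to be chosen below. Take the median of $K_0$ runs of the private procedure on disjoint blocks, after permuting all $n_1=K_0n$ records at random. The resulting mechanism $\mathcal M$ is $f$-DP and symmetric in its records. By (2), its non-coverage is at most $(4\alpha)^{K_0/2}\le\alpha^{K_0/4}$.

Put $s=6A$, $\rho=1/(6s+6)$ and
$$N=\big\lceil(16/\rho)\{n_1+K_0\log(1/\alpha)\}\big\rceil.$$
For $y\in(\mathcal X\cup\{*\})^N$, let $\mathcal M^*(y)$ run $\mathcal M$ on the first $n_1$ records present in $y$. If there are too few, pad with a fixed record. The new procedure takes a half-sample $Y$, forms $Y'$ as in Theorem 3, and returns $\mathcal M^*(Y')$.

**Ordinary coverage.** Fix $P$ and put $a(y)=\Pr(\theta(P)\in\mathcal M^*(y))$. The new procedure has conditional coverage $c=Ta(Y)$.

The number of records present in $Y'$ is binomial with mean $N\rho/2$. By the Chernoff bound, it is below $n_1$ with probability at most $e^{-N\rho/16}\le\alpha^{K_0}$. Thus
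$$\mathbb E(1-c)=\mathbb E(1-a(Y'))\le2\alpha^{K_0/4}.\tag{4}$$
For $K_0\ge5$, Markov's inequality gives $\Pr(a(Y')\ge1/2)\ge1/2$.

**The weight.** Replacing one coordinate of $y$ by $*$ changes the multiset passed to $\mathcal M$ by at most one substitution. By privacy, it changes $\kappa(a(y))$ by at most 1. In particular $\kappa(a(y))$ is finite everywhere, since it is zero somewhere.

So $\phi=2^{-\kappa(a)/r}$ satisfies the hypothesis of Theorem 3, and $\mathbb E\sqrt{\phi(Y')}\ge1/2$. With $U=T\phi(Y)$, we obtain $\mathbb EU^{-s}\le4^s$.

Since $\phi\le1$, we have $\Pr(\phi(Y')\ge U/2\mid Y)\ge U/2$. On that event, $\kappa(a(Y'))\le r\log_2(2/U)$. Lemma 1(b) gives
$$\kappa(c)\le r\{2\log_2(1/U)+3\}.$$
Hence $\omega(c)^2\le e^{8A}U^{-6A}$, and so $\mathbb E\,\omega(c)^2\le e^{8A}4^{6A}$.

By the Cauchy–Schwarz inequality and (4),
$$\mathbb E\,\psi(c)\le e^{4A}4^{3A}\sqrt2\,\alpha^{K_0/8}.$$
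Since $\alpha\le1/20$, this is at most $\alpha/4$ for a large enough $K_0=K_0(A)$. ∎

### A.4 Proofs for Section 3.3

**Proof of Lemma 5.** By symmetry between the blocks, suppose that $x$ changes to a neighbor $x'$. Let $E$ be a set of bins in the class. By (S1),
$$\sum_{z\in E}b(z\mid y)\,b(z\mid x')\le\sum_{z\in E}b(z\mid y)\,g(b(z\mid x))\le g\Big(\sum_{z\in E}b(z\mid y)\,b(z\mid x)\Big).$$
The last step is Jensen's inequality. The weights $b(z\mid y)$ sum to at most 1 by (S2), and we place the remaining weight at $0$, where $g\ge0$.

This proves the privacy inequality for events that exclude $\bot$. For an event that contains $\bot$, apply the inequality to its complement with $x$ and $x'$ exchanged, and then use (1). ∎

**Proof of Proposition 6.** The runs use disjoint records, so privacy follows from Lemma 5.

Put $\tau=1.2\sqrt\alpha<0.27$ and $p=1-(1-\tau)^2<0.468$. The two blocks of a run are independent, so the run returns $z$ with probability $(\mathbb E\,b(z\mid X))^2$. In the class of $Z$, it returns $Z$ with probability at least $1-p$. In any other class, it returns a far bin with probability at most $\tau^2\le p$.

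By (2), except with probability $(\ell+1)\{4p(1-p)\}^{K/2}$, the bin $Z$ is accepted and no far bin is accepted. Moreover,
$$4p(1-p)\le\min(0.996,\,10\sqrt\alpha)\le\alpha^{c_0}$$
for a universal $c_0>0$. So some $K=O(\log(\ell+1))$ makes the exceptional probability at most $\alpha$.

Outside the exceptional event,
$$z_-\le Z\le z_+\qquad\text{and}\qquad z_+-\ell\le Z\le z_-+\ell.$$
Averaging these inequalities gives $|Z-(z_-+z_+)/2|\le\ell/2$. Therefore $\theta(P)$ is within $(\ell+1)w/2\le(1+\eta)h/2$ of the released center. ∎

**Proof of Proposition 7.** Write $\beta=\sqrt\alpha$ and $\lambda=\log_2(1/\alpha)>4$.

*Step 1: condition (S1).* The quantities $u_D$ and $\chi_D$ do not depend on the records indexed by $D$, and they are nonincreasing in $D$. The same is therefore true of $q_D$. If $x$ and $x'$ differ only at index $i$, then for every $D$,
$$b(z\mid x')\le g^{|D\cup\{i\}|}\big(q_{D\cup\{i\}}(z\mid x)\big)\le g\big(g^{|D|}(q_D(z\mid x))\big).$$
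Minimizing over $D$ gives (S1).

*Step 2: condition (S2).* Suppose that $\chi_\emptyset(z)=\chi_\emptyset(z')=1$, with witnesses $D$ and $D'$. The probability that $S$ avoids $D\cup D'$ and $I_S$ meets both bins is at least
$$\gamma^{2t}-2\beta=\alpha^{1/4}-2\sqrt\alpha>0.$$
Hence
$$\chi_\emptyset(z)=\chi_\emptyset(z')=1\quad\text{implies}\quad|z-z'|\le\ell.\tag{5}$$
So $\chi_\emptyset$ sums to at most 1 over each class. The same holds for $u_\emptyset$, because $I_S$ meets one bin in each class. Since $b\le q_\emptyset$, (S2) follows.

*Step 3: good datasets.* Fix $P$, and let $c_S$ be the probability that $I_S$ covers $\theta(P)$, given $x$ and $S$. Call $x$ *good* if $\mathbb E_S\,\psi(c_S)\le\beta$.

Since $\gamma^m=1/2$, the entries passed to $I$ form a half-sample when $X\sim P^{nm}$. By Markov's inequality, $X$ is good with probability at least $1-\beta$. We show in the next two steps that every good $x$ satisfies
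$$b(Z\mid x)\ge1-\alpha.\tag{6}$$

*Step 4: sets with $|D|\le t$.* Since $\omega\ge1$, we have $v_D(Z)\le\mathbb E_S(1-c_S)\le\beta$. So $\chi_D(Z)=1$, and $g^{|D|}(q_D(Z))\ge1-\alpha$.

*Step 5: sets with $k=|D|>t$.* Put $j=Ar(A+k/m)$. If $\kappa(c_S)>j$, then $c_S<1/2$ and $\psi(c_S)\ge e^{k/m}/2$. Markov's inequality gives
$$\Pr_S(\kappa(c_S)>j)\le2\beta e^{-k/m}\le\gamma^k/2.$$
The set $S$ avoids $D$ with probability $\gamma^k$. So with probability at least $\gamma^k/2$, it avoids $D$ and has $\kappa(c_S)\le j$.

Let $\zeta$ be an independent Bernoulli$(\alpha)$ variable. Then $q_D(Z)\ge\mathbb E[\zeta\,c_S\mathbf 1\{S\cap D=\emptyset\}]$. Lemma 1(b), with $p=\alpha\gamma^k/2$, yields
$$\kappa(q_D(Z))\le j+r(\lambda+k/m+2).$$
By Lemma 1(c), at most $r(\lambda+1)$ further iterations of $g$ raise $1/2$ to $1-\alpha$. Since $k/m>\lambda/8>1/2$, the total number of iterations needed is at most
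$$r\Big\{A^2+(A+1)\frac km+2\lambda+3\Big\}\le(2A^2+A+23)\frac{rk}m\le k.$$
Thus $g^k(q_D(Z))\ge1-\alpha$, which proves (6).

*Step 6: the error.* By (6), $\mathbb E\,b(Z\mid X)\ge(1-\beta)(1-\alpha)$.

On a good dataset $\chi_\emptyset(Z)=1$, so (5) gives $\chi_\emptyset(z)=0$ for every far bin. The far bins of a class then have total score at most $\alpha$. On any other dataset their total is at most 1. Both errors in Definition 5 are therefore at most $\beta+\alpha(1-\beta)\le1.2\beta$. ∎

### A.5 Proof of Theorem 2

The first inequality in (a) is Proposition 4. For the second, Proposition 7 gives a score on $mN_{\rm loss}(h,\alpha)$ records. Proposition 6 then gives a private interval on $2(\ell+1)Km\,N_{\rm loss}(h,\alpha)$ records, and $m\le27A^2r$.

For (b), an $f$-DP procedure satisfies $c(J\mid x)\le g^{d(x,x')}(c(J\mid x'))$ for all $x'$. Hence $\underline c=c$, which proves the first inequality.

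Conversely, take a procedure with mean robust coverage at least $1-\alpha$, and put $b(z\mid x)=\underline c(\Lambda_z\mid x)$. Condition (S1) follows from the triangle inequality for $d$, together with the continuity and monotonicity of $g$. Condition (S2) follows from $\underline c\le c$.

Since $\theta(P)\in\Lambda_Z$, we have $\mathbb E\,b(Z\mid X)\ge1-\alpha$. An interval that meets a far bin misses $\Lambda_Z$. So the far bins of a class have total score at most $1-c(\Lambda_Z\mid x)\le1-b(Z\mid x)$. The score therefore has error $\alpha\le1.2\sqrt\alpha$, and Proposition 6 applies. ∎

### A.6 Proof of Theorem 8

Take $\omega(c)=1/c$, which is a $2$-weight when $\varepsilon\le1$. In this proof the bins have width $h$, and $Z$ indexes the bin containing $\theta(P)$.

**First inequality.** If all values of $\theta$ are within $h$ of one another, then $\Gamma_n(h)=0$ and there is nothing to prove.

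Otherwise, two values are more than $h$ apart, and no interval covers both. A valid private procedure on $n$ records then satisfies $1-\alpha\le e^n\alpha$, so $\log(1/\alpha)\le2n$. Proposition 4 therefore gives a procedure with risk at most $\alpha/4$ on a half-sample of size $O(n)$.

Let $a_z$ be the conditional probability that this procedure meets bin $z$. Its interval meets two adjacent bins, so
$$\sum_{z':|z'-z|\ge2}a_{z'}\le2(1-a_z).$$
Fix a prior. The risk is finite, so almost surely $a_z>0$ whenever $\Pi_z>0$. Pairing $(z,z')$ with $(z',z)$ and using the arithmetic–geometric mean inequality gives
$$\sum_{|z-z'|\ge2}\sqrt{\Pi_z\Pi_{z'}}\le\sum_{z:\Pi_z>0}\Pi_z\sum_{z':|z'-z|\ge2}\frac{a_{z'}}{a_z}\le2\sum_{z:\Pi_z>0}\Pi_z\frac{1-a_z}{a_z}.$$
Since $a_Z$ is at least the conditional coverage, the right side has expectation at most $\alpha/2$.

**Second inequality.** Let $n=N_{\rm post}(h,\alpha)$. Let $p_P$ be the density of a half-sample with respect to a common $\sigma$-finite measure. For a finite, countably supported measure $\pi$ on $\mathcal P$, define
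$$m_z=\sum_{P:Z(P)=z}\pi(P)\,p_P,\qquad\Gamma(\pi)=\int\sum_{|z-z'|\ge2}\sqrt{m_zm_{z'}}.$$
The functional $\Gamma$ is monotone and homogeneous of degree one. It is continuous in $\ell^1$, because only finitely many bins occur. Its supremum over priors is $\Gamma_n(h)\le\alpha/2$.

We use two classical results.

- A family dominated by a $\sigma$-finite measure is dominated by a countable mixture of its own members (Halmos and Savage, 1949).
- If $F$ is continuous and bounded above on a complete metric space and $\sigma>0$, then some point $u$ satisfies $F(v)\le F(u)+\sigma\,\mathrm{dist}(u,v)$ for all $v$ (Ekeland, 1974).

Apply the first result within each bin. This gives a prior $\pi_0$ for which $m_{Z(P)}>0$ almost surely under every $P$. Apply the second to $\pi\mapsto\Gamma(\pi+\sigma\pi_0)$ on the countably supported priors, with the $\ell^1$ metric. Call the resulting point $\pi$, and put $\bar\pi=\pi+\sigma\pi_0$.

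Fix $P$ and $s>0$. The prior $(\pi+s\delta_P)/(1+s)$ is within $2s/(1+s)$ of $\pi$. Monotonicity and homogeneity then give
$$\Gamma(\bar\pi+s\delta_P)\le(1+s)\,\Gamma(\bar\pi)+2\sigma s.$$
Subtract $\Gamma(\bar\pi)$ and divide by $s$. With $m_z$ computed from $\bar\pi$, we obtain
$$\int\frac{2p_P}{\sqrt{m_Z+sp_P}+\sqrt{m_Z}}\sum_{|z-Z|\ge2}\sqrt{m_z}\ \le\ (1+\sigma)\frac\alpha2+2\sigma.$$
Choose $\sigma$ so small that the right side is at most $\alpha$, and let $s\downarrow0$. By monotone convergence, the posterior under the normalized prior $\bar\pi/(1+\sigma)$ satisfies
$$\mathbb E_P\sum_{|z-Z|\ge2}\sqrt{\Pi_z/\Pi_Z}\le\alpha\qquad\text{for every }P.$$
The sum bounds $(1-c)/c$ for the square-root rule, which has width $3h$. Theorem 2(a), with $\eta=1/3$ and $r\le2/\varepsilon$, completes the proof. ∎

### A.7 Proofs for Section 4

In the first two proofs we use $\omega=e^{\kappa/r}$.

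**Proof of Corollary 9.** Put $k_j=\kappa(4^{-j-1})/r$. Take a half-sample whose size is a large constant times
$$\max_{j<J}\{k_j+\log(1/\alpha)\}N_0(2^jh).$$
Use (2), together with a Chernoff bound for the number of records present. For each $j<J$, this gives an interval $I_j$ of width $2^jh$ with non-coverage at most $\alpha^5e^{-2k_j}$. Let $I_J$ be the known range.

Define a procedure as follows. For $1\le j\le J$, with probability $(\alpha/4)2^{-j}$, return a uniformly chosen one of the $2^j$ equal pieces of $I_j$. With the remaining probability, return $I_0$. Its conditional coverage $c$ satisfies $\mathbb E(1-c)\le\alpha/4+\alpha^5$.

Let $j^*$ be the first $j$ for which $I_j$ has conditional coverage at least $2/3$. If $j^*=0$, then $c\ge1/2$ and $\omega(c)=1$. Otherwise $c\ge(\alpha/8)4^{-j^*}$, and Lemma 1(a) gives $\omega(c)\le\alpha^{-3}e^{k_{j^*-1}}$.

For $u\ge0$, apply Markov's inequality at the first index $j<J$ with $k_j\ge u$, if there is one. This gives
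$$\Pr(j^*\ge1,\ k_{j^*-1}\ge u)\le3\alpha^5e^{-2u}.$$
Integrating, $\mathbb E[e^{k_{j^*-1}};\,j^*\ge1]\le6\alpha^5$. The risk is therefore at most $\alpha/4+\alpha^5+6\alpha^2\le\alpha$. Apply Theorem 2(a). ∎

**Proof of Corollary 10.** Proposition 4 gives a procedure $I$ with risk at most $\alpha/4$ on half-samples of size $n=O(N_{\rm priv}(h,\alpha)+\log(1/\alpha))$. Put
$$n'=\big\lceil8\{\kappa(1/R)/r+\log(2/\alpha)\}\big\rceil.$$
Treat a group of $\lceil4n/n'\rceil$ records as a single record, and consider a half-sample of $n'$ groups.

If at least $n'/4$ groups are present, take $n$ of their records, hide each with probability $1/2$, and run $I$. Otherwise return a uniformly chosen one of the $R$ equal pieces of the range, or a fixed interval if $R=\infty$.

By Hoeffding's inequality, the second case has probability at most $e^{-n'/8}$. Its loss is at most $e^{\kappa(1/R)/r}$. The total risk is therefore at most $\alpha$.

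Theorem 2(a), applied to the grouped model, gives a procedure that is $f$-DP for groups and uses $O(rn')=O(G)$ of them. These contain $O(r(n+n'))=O(rN_{\rm priv}(h,\alpha)+G)$ records. ∎

**Proof of Corollary 11.** By Table 1, the function $c^{-1/\varepsilon}$ is a weight for both $2\varepsilon$-DP and $\varepsilon$-DP. Likewise, $1/\max(c,\delta)$ is a weight for both $(1,\delta)$-DP and $(1,\delta^2)$-DP. In each case $A$ is universal and $r=1$. Apply the first inequality of Theorem 2(a) to the weaker guarantee, and the second to the stronger one. ∎
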